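# Ex-Post Monotone Classification with Strategic Data Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner who buys labels pays for effort and honesty because they are supposed to improve the classifier. We show that this premise can fail in the model of Liu and Chen [2016]: noise-corrected empirical risk minimization can do strictly worse with exact labels than with a quarter of them flipped. Can a learner be designed so that, *whatever the other workers have reported*, lowering one worker's error rates never raises the expected risk? We call such a learner ex-post monotone.

We construct one for every class of finite VC dimension $d$, using $N$ labels and $O(N)$ unlabeled points. (1) The guarantee is exact for every distribution and every $N\ge2$, provided the errors of the worker in question depend only on the true label. The other reports may be adversarial. It covers the 0-1 risk under symmetric errors and the balanced risk under class-dependent errors. (2) For a fixed class prior and independent workers of average informativeness $\bar\gamma>0$, the excess risk is $O\big((\sqrt{d/N}+d\log^3N/N)/\bar\gamma\big)$. For the 0-1 risk this is minimax optimal once $N\ge d\log^6N$. (3) For workers who care about the classifier's balanced risk, truthful reporting is dominant among signal-based strategies, without payments. (4) For the 0-1 risk, no such learner exists in general under class-dependent or feature-dependent errors. Our learner is randomized and improper, and it is not computationally efficient.

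## 1 Introduction and formulation

Let $\mathcal F$ be a class of classifiers $f:\mathcal X\to\{-1,+1\}$ of VC dimension $d\ge1$, satisfying the usual measurability conditions. Examples $(x,y)$ follow an unknown distribution $\mathcal D$ with feature marginal $P$ and class priors $\mathcal P_+,\mathcal P_->0$. We identify $h:\mathcal X\to[-1,1]$ with the randomized classifier whose mean prediction is $h(x)$. Its 0-1 risk is $R_{\mathcal D}(h)=(1-\mathbb E[yh(x)])/2$. Its balanced risk $R^{\rm bal}_{\mathcal D}(h)$ is the average of its error probabilities on the two classes. The two risks coincide when the priors are equal.

Each of $N$ workers receives one task. The learner can also draw unlabeled points from $P$. Following Liu and Chen [2016, 2017], worker $i$ chooses an effort $e_i\in\{0,1\}$ at cost $ce_i$, and sees the label through a channel with flipping probabilities $p_+(e_i),p_-(e_i)$. Write $\gamma(e)=1-p_+(e)-p_-(e)$. The worker then reports $\hat y_i=+1$ with probability $\sigma_+$ or $\sigma_-$, according to the signal. We call these strategies *signal-based*. The report has its own error rates $p_{i,+},p_{i,-}\in[0,1]$ on the two classes, and its *informativeness* is
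$$\gamma_i:=1-p_{i,+}-p_{i,-}=\gamma(e_i)(\sigma_+-\sigma_-)\in[-1,1].$$
Errors are *symmetric* if $p_{i,+}=p_{i,-}$. The learner knows none of these rates.

The mechanism `ML_Peer` of Liu and Chen trains classifiers with the surrogate loss of Natarajan *et al.* [2013], whose risk bound improves as the error rates fall. This is the reason for buying effort. But a monotone bound does not make the risk monotone, and it says nothing about the value of one honest report when the others deviate. We ask for the following guarantee.

**Definition.** Fix a worker $i$, an arbitrary list $(x_j,\hat y_j)_{j\ne i}$, and a distribution $\mathcal D$. Draw task $i$ from $\mathcal D$ and the unlabeled points from its marginal. A learner is *ex-post monotone* if, for all such choices, its expected risk on $\mathcal D$ is nondecreasing in worker $i$'s error rates. The expectation is over task $i$, its report, the unlabeled points and the learner's coins.

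The other examples need have nothing to do with $\mathcal D$. A majority vote within each cell of a fixed partition has this property for symmetric errors, but it needs a sample size that grows with the number of cells. Our question is whether the property is compatible with learning at the VC rate.

The closest work concerns monotonicity in the *sample size*. Pestov [2022] gave a consistent learner with that property, and Bousquet *et al.* [2022] showed that every learner can be converted into one. Their guarantees average over an entire i.i.d. sample. The conversion of Bousquet *et al.* relies on held-out data from $\mathcal D$, which we lack once the other examples are arbitrary. Larsen *et al.* [2026] study the damage done by correctly labeled points that an adversary inserts. Dekel *et al.* [2010] and Meir *et al.* [2012] consider sources who care about the learned function and choose their labels point by point. There, exact strategyproofness without payments costs at least a constant factor in risk in general. We know of no earlier ex-post monotone learner for general VC classes.

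We show that (1) such a learner exists, (2) its rate is optimal up to a lower-order term, and (3) it gives incentive guarantees at every sample size. Several ingredients are borrowed. The product weights are those of Cesa-Bianchi *et al.* [2007]. Building a finite class from unlabeled points is standard; see Hopkins *et al.* [2022]. Our centering step is the penalty term of Dasgupta and Ghosh [2013], used for learning by Liu and Guo [2020]. The robustness of balanced risk to class-dependent noise appears in Menon *et al.* [2015].

## 2 Mechanism and results

The learner uses a random, occasionally negative, step size. Put $J=\lceil\log_2N\rceil+6$ and
$$\alpha_m=\prod_{l\le J,\ l\ne m}\frac{l^4}{l^4-m^4},\qquad m=1,\dots,J.$$
Let $\tau$ equal $\operatorname{sgn}(\alpha_m)\,m^2/(72J^2)$ with probability proportional to $|\alpha_m|/m^2$.

**Mechanism 1** (`Mono_Learn`)

1. Draw $N$ unlabeled points. For each labeling of them realized by $\mathcal F$, pick one $f\in\mathcal F$ that realizes it. Let $\mathcal G$ consist of these classifiers and their negations.
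2. Form the training examples $(\xi_j,z_j)$. In the *plain* version they are $(x_j,\hat y_j)$. In the *centered* version, an independent fair coin selects either $(x_j,\hat y_j)$ or $(x_j',-\hat y_j)$, where $x_j'\sim P$ is fresh.
3. Draw independent copies $\tau_1,\dots,\tau_N$ of $\tau$, and define a distribution on $\mathcal G$ by
$$w(f)\propto\prod_{j}\big(1+\tau_jz_jf(\xi_j)\big).$$
Define $w_{-j}$ by omitting factor $j$, and put $Q_{-j}(x,x')=\mathbb E_{f\sim w_{-j}}[f(x)f(x')]$.
4. With $\kappa(q)=q/(64-q)$, output
$$h(x)=\Big(1-\frac1N\Big)\mathbb E_{f\sim w}[f(x)]+\frac1{N^2}\sum_{j=1}^Nz_j\,\kappa\big(Q_{-j}(\xi_j,x)\big).$$

Clearly $|h|\le1$. Throughout, $C$ denotes an absolute constant, and
$$\varepsilon_N=C\big(\sqrt{d/N}+d\log^3N/N\big).$$

**Theorem 2.1.** *Let $N\ge2$.*

*(1) The plain version is ex-post monotone for the 0-1 risk under symmetric errors. The centered version is ex-post monotone for the balanced risk under arbitrary class-dependent errors. In both cases the expected risk is a nonincreasing affine function of $\gamma_i\in[-1,1]$.*

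*(2) Suppose the tasks are i.i.d. from $\mathcal D$, the workers independently use signal-based strategies, and $\bar\gamma=\frac1N\sum_i\gamma_i>0$. Then the plain version (with symmetric errors) and the centered version satisfy, respectively,*
$$\mathbb ER_{\mathcal D}(h)-\inf_{\mathcal F}R_{\mathcal D}\le\frac{\varepsilon_N}{\bar\gamma},\qquad \mathbb ER^{\rm bal}_{\mathcal D}(h)-\inf_{\mathcal F}R^{\rm bal}_{\mathcal D}\le\frac{\varepsilon_N}{\bar\gamma\,\mathcal P_+\mathcal P_-}.$$

*(3) Given any learning rule with $\pm1$-valued outputs, let $\mathcal G$ instead consist of its outputs on all labelings of $n\ge1$ unlabeled points, and their negations. Then (1) still holds. So does (2), with the infimum replaced by the rule's expected risk on $n$ noiseless examples and $\varepsilon_N$ replaced by $C(\sqrt{n/N}+n\log^2N/N)$.*

The standard lower-bound distributions for VC classes have label biases of order $\sqrt{d/N}$ (Devroye *et al.* [1996], Chapter 14). Viewing them as noisy versions of distributions with $1/\gamma$ times that bias gives an excess 0-1 risk of $\Omega(\min\{1,\sqrt{d/N}/\gamma\})$ for every learner. The first bound in (2) is therefore optimal when $N\ge d\log^6N$.

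*Intuitive reasoning:* the value of one label is a quadratic form in the signed measure $\mathbb E[y\mid x]P(dx)$. Its kernel is the influence of a label at $x$ on the prediction at $x'$, and we need the form to be nonnegative. For product weights with a fixed step $t$, the kernel is
$$\frac{t\operatorname{Cov}_{f\sim w_{-i}}(f(x),f(x'))}{1-t^2(\mathbb E_{w_{-i}}f(x))^2}.$$
The numerator is positive semidefinite, but the denominator can make the form slightly negative. Step 4 gives each worker an extra positive semidefinite term that covers this deficit. These terms depend on the other workers' labels, so each worker now disturbs $N-1$ further terms. The random step size, a form of Richardson extrapolation, makes the nonlinear part of every disturbance much smaller than $1/N$. The linear part is absorbed by the covariance together with the worker's own term.

The theorem has two consequences for incentives. For the second, let $h_{-i}$ be the centered learner's output on the reports of the workers other than $i$. Pay worker $i$
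$$C_p\big[1(h_{-i}(x_i)=\hat y_i)+1(h_{-i}(x'')\ne\hat y_i)\big],\tag{1}$$
where $x''\sim P$ is fresh and the predictions are sampled. This is the `ML_Peer` score with a centering term.

**Corollary 2.2.** *Use the centered version, and let strategies be signal-based.*

*(1) Suppose there are no payments, worker $i$'s task is drawn from $\mathcal D_i$, and the worker wants to minimize $R^{\rm bal}_{\mathcal D_i}(h)$. The $\mathcal D_i$ share their feature marginal and priors but are otherwise arbitrary. All signals have a fixed informativeness $\gamma>0$. Then truthful reporting is weakly dominant. Under truthful reporting, the expected average of the workers' balanced risks exceeds the best in $\mathcal F$ by at most $\varepsilon_N/(\gamma\mathcal P_+\mathcal P_-)$.*

*(2) Suppose all tasks come from $\mathcal D$, $N\ge3$, $0\le\gamma(0)<\gamma(1)$, and workers maximize payment (1) minus cost. Among the pure equilibria with truthful reports there is one with a largest set of workers exerting effort. In that equilibrium, the expected balanced risk of $h$ is nonincreasing in $C_p$.*

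Part (2) does not exclude other equilibria. We next show that surrogate-loss minimization is not monotone even on i.i.d. data, so that paying for effort can buy a worse classifier.

**Proposition 2.3.** *For all sufficiently large $d$ and all $N\ge d$, there are a class of VC dimension at most $2d+1$ and a distribution with equal priors for which the following holds. Take any margin loss $\ell(ty)$ with $\ell(1)<\ell(-1)$, and run the method of Natarajan et al. [2013] with the correct error rates and any tie-breaking rule. Its expected excess risk is at least $d/(64N)$ when $p_+=p_-=0$, and at most $e^{-\Omega(d)}d/N$ when $p_+=p_-=1/4$.*

Finally, the guarantee for the 0-1 risk cannot be extended to richer errors.

**Proposition 2.4.** *In each case below there is a finite class on which every learner that is ex-post monotone for the 0-1 risk has worst-case expected excess risk bounded away from zero, uniformly in $N$ and even with exact labels.*

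*(1) Errors may be class-dependent, and the prior is any fixed, known $\mathcal P_+\ne1/2$.*

*(2) Errors are symmetric, but their rate $p(x)\le1/2$ may depend on the features, and rates are compared pointwise.*

## 3 Proofs

### The step size

**Lemma 3.1.** *Let $\lambda=\mathbb E\tau$. Then $|\tau|\le1/72$, $\frac1{288J^2}\le\lambda\le\frac1{72}$, and $\mathbb E\tau^2\le96\lambda^2$. Moreover $\mathbb E\tau^k=0$ for every odd $k$ with $3\le k<2J$.*

*Proof.* The $\alpha_m$ are the Lagrange weights for evaluation at $0$ from the nodes $1^4,\dots,J^4$. Hence $\sum_m\alpha_mm^{4k}=1(k=0)$ for $0\le k<J$. Factoring $l^4-m^4$ gives
$$|\alpha_m|=\frac{2(J!)^2}{(J-m)!\,(J+m)!}\prod_{l\ne m}\frac{l^2}{l^2+m^2}\le2\cdot2^{-(m-1)}.$$
Also $\alpha_1\ge1$, so $Z:=\sum_m|\alpha_m|/m^2$ lies in $[1,4]$. Now
$$\mathbb E\tau^{2k+1}=Z^{-1}(72J^2)^{-(2k+1)}\sum_m\alpha_mm^{4k}.$$
This gives $\lambda=1/(72J^2Z)$ and the vanishing moments. Finally, $\mathbb E\tau^2=\lambda^2Z\sum_m|\alpha_m|m^2\le\lambda^2\cdot4\cdot24$. ∎

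### The influence of one label

Fix a finite signed measure $\nu$ on $\mathcal X$ and write $\nu(g)=\int g\,d\nu$. For a distribution $p$ on $\mathcal G$, let $\mathbb E_p$ denote expectation over independent $f_1,f_2,\ldots\sim p$. Put $\bar f(x)=\mathbb E_pf_1(x)$, and
$$b_k(p)=\big(\mathbb E_p\,\nu(f_1\cdots f_k)^2\big)^{1/2},\qquad p^{x,t}(f)=p(f)\,\frac{1+tf(x)}{1+t\bar f(x)}.$$
For a function $\varphi(f_1,\dots,f_r)$, define
$$D_p\varphi=\mathbb E_\tau\int\tfrac12\big(\mathbb E_{p^{x,\tau}}\varphi-\mathbb E_{p^{x,-\tau}}\varphi\big)\,\nu(dx).$$

**Lemma 3.2.** *With $\operatorname{sd}$ denoting standard deviation,*
$$\Big|D_p\varphi-\lambda\operatorname{Cov}_p\Big(\varphi,\sum_{a\le r}\nu(f_a)\Big)\Big|\le2^r\operatorname{sd}_p(\varphi)\sum_{k>2J}24^{-k}\,b_k(p).$$

*Proof.* Subtracting a constant from $\varphi$ changes neither side, so assume $\mathbb E_p\varphi=0$. We have
$$\mathbb E_{p^{x,t}}\varphi=\mathbb E_p\Big[\varphi\prod_{a\le r}(1+tf_a(x))\Big]\,(1+t\bar f(x))^{-r}.$$
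Expand in powers of $t$. The series converges uniformly in $x$ and in $|t|\le1/72$. Replace each power $\bar f(x)^l$ by $\mathbb E_p[f_{r+1}(x)\cdots f_{r+l}(x)]$. The coefficient of $t^k$ then becomes a linear combination of terms
$$\mathbb E_p\Big[\varphi\prod_{a\in T}f_a(x)\Big],$$
where $T$ is a set of $k$ distinct indices. The scalars in this combination do not depend on $x$. Their absolute values sum to the coefficient of $t^k$ in $((1+t)/(1-t))^r$, which is at most $3^k2^r$, as evaluation at $t=1/3$ shows.

After integration against $\nu$, Cauchy–Schwarz bounds each term by $\operatorname{sd}_p(\varphi)\,b_k(p)$. In $D_p\varphi$ the even orders cancel, and the odd orders $3\le k<2J$ vanish by Lemma 3.1. Order one is the stated covariance. For $k>2J$, use $|\mathbb E\tau^k|\le72^{-k}$. ∎

Now fix $\mathcal G$, a worker $i$, and arbitrary values of $(\xi_j,z_j,\tau_j)$ for $j\ne i$. Let $h^{x,z}$ be the output when $(\xi_i,z_i)=(x,z)$.

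**Lemma 3.3.** *For every finite signed measure $\nu$,*
$$I:=\mathbb E_{\tau_i}\int\tfrac12\big(\nu(h^{x,+})-\nu(h^{x,-})\big)\,\nu(dx)\ \ge\ 0.$$

*Proof.* Put $v=w_{-i}$ and
$$s^2=\operatorname{Var}_v\nu(f_1),\qquad B^2=\sum_{r\ge1}64^{-r}b_r(v)^2,\qquad \zeta=4^{-J}.$$
Let $p$ be either $v$ or the distribution $w_{-i,-j}$ that also omits a factor $j\ne i$. Since $|\tau_j|\le1/72$, we have $p\le2v$ pointwise. Therefore
$$\operatorname{Var}_p\nu(f_1)\le2s^2,\qquad b_k(p)\le2^{k/2}\,8^kB\le12^kB.$$
Lemma 3.2 now gives
$$\Big|D_p\varphi-\lambda\operatorname{Cov}_p\Big(\varphi,\sum_{a\le r}\nu(f_a)\Big)\Big|\le2^r\zeta B\operatorname{sd}_p(\varphi).\tag{2}$$
We split $I$ according to the terms of Step 4, using $\kappa(q)=\sum_{r\ge1}64^{-r}q^r$.

*The weighted vote.* Here $w=v^{x,z\tau_i}$. By (2) with $r=1$ and $\varphi=\nu(f_1)$, its contribution is
$$(1-1/N)\,D_v\varphi\ge\tfrac12\lambda s^2-2\zeta Bs.$$

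*Worker $i$'s own term.* The kernel $Q_{-i}$ does not depend on example $i$, and $\iint Q_{-i}^r\,d\nu\,d\nu=b_r(v)^2$. The contribution is exactly $B^2/N^2$.

*The term of a worker $j\ne i$.* Let $p=w_{-i,-j}$, so that $w_{-j}=p^{x,z\tau_i}$. Put $\chi=f_1\cdots f_r$ and $\varphi_r=\chi(\xi_j)\nu(\chi)$. Then
$$\int Q_{-j}(\xi_j,x')^r\,\nu(dx')=\mathbb E_{w_{-j}}\varphi_r,\qquad \operatorname{sd}_p(\varphi_r)\le b_r(p)\le12^rB.$$
By (2) and Cauchy–Schwarz,
$$|D_p\varphi_r|\le12^rB\big(\lambda\sqrt{2r}\,s+2^r\zeta B\big)\le24^rB(\lambda s+\zeta B).$$
Since $\sum_{r\ge1}(24/64)^r<1$, these $N-1$ terms together contribute at least $-B(\lambda s+\zeta B)/N$.

Adding the three parts,
$$I\ge\frac\lambda2s^2+\Big(\frac1{N^2}-\frac\zeta N\Big)B^2-\Big(2\zeta+\frac\lambda N\Big)Bs.$$
We have $2^J\ge64N$ and $2^J\ge2J$, so $\zeta\le1/(128JN)$. Lemma 3.1 gives $1/(17J)\le\sqrt\lambda\le1/8$. Hence $\zeta/N\le1/(2N^2)$ and
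$$2\zeta+\frac\lambda N\le\Big(\frac{17}{64}+\frac18\Big)\frac{\sqrt\lambda}N\le\frac{\sqrt\lambda}{2N}.$$
Consequently
$$I\ge\frac12\Big(\lambda s^2+\frac{B^2}{N^2}-\sqrt\lambda\,s\,\frac BN\Big)\ge\frac14\Big(\lambda s^2+\frac{B^2}{N^2}\Big)\ge0.\qquad∎$$

### Accuracy

**Lemma 3.4.** *Fix $\mathcal G$, of VC dimension at most $d'$, where $d'\ge1$. Suppose the $(\xi_j,z_j)$ are independent, and define the linear functional $a(g)=\frac1N\sum_j\mathbb E[z_jg(\xi_j)]$ on fixed functions $g$. Then*
$$\mathbb E\,a(h)\ge\max_{\mathcal G}a-C\Big(\sqrt{d'/N}+\frac{\log|\mathcal G|\,\log^2N}N\Big).$$

*Proof.* Let $\beta_j=\operatorname{artanh}\tau_j$ and $L(f)=\sum_j\beta_jz_jf(\xi_j)$. Since $z_jf(\xi_j)=\pm1$, we have $w\propto e^L$. By Lemma 3.1 and the series for $\operatorname{artanh}$, the mean $\bar\beta=\mathbb E\beta_j$ satisfies
$$|\bar\beta-\lambda|\le\sum_{k>2J}72^{-k}\le\lambda/2.$$
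Also $\mathbb E\beta_j^2\le2\mathbb E\tau^2\le C\bar\beta^2$, and $\mathbb EL(f)=\bar\beta Na(f)$.

For fixed reals $c_j$, fixed points $\xi_j$ and independent uniform signs $\epsilon_j$, the entropy bound for VC classes gives
$$\mathbb E\max_{f\in\mathcal G}\Big|\sum_j\epsilon_jc_jf(\xi_j)\Big|\le C\Big(d'\sum_jc_j^2\Big)^{1/2}$$
(van der Vaart and Wellner [1996], Corollary 2.2.8 and Theorem 2.6.4). Symmetrization and Jensen's inequality then yield $\mathbb E\max_{\mathcal G}|L-\mathbb EL|\le C\bar\beta\sqrt{d'N}$.

The entropy of $w$ is at most $\log|\mathcal G|$, so $\mathbb E_{f\sim w}L(f)\ge\max_{\mathcal G}L-\log|\mathcal G|$. Combining these facts,
$$\mathbb E\,\mathbb E_{f\sim w}a(f)\ge\max_{\mathcal G}a-C\sqrt{d'/N}-\frac{\log|\mathcal G|}{\bar\beta N}.$$
Finally, $1/\bar\beta\le576J^2$ and $\|h-\mathbb E_wf\|_\infty\le2/N$. ∎

### Proof of Theorem 2.1

In both versions $\xi_i\sim P$, and $\mathbb E[z_ig(\xi_i)]=\gamma_i\nu(g)$ for every bounded $g$, with $\nu$ as follows. In the plain version with symmetric errors,
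$$\nu(g)=\mathbb E[yg(x)],\qquad\text{so that}\quad\nu(h)=1-2R_{\mathcal D}(h).$$
In the centered version, $\mathbb E[z_ig(\xi_i)]=\frac12\operatorname{Cov}(\hat y_i,g(x_i))$, and $\mathbb E[\hat y_i\mid x_i,y_i]$ equals $\gamma_iy_i$ plus a constant. Thus
$$\nu(g)=\tfrac12\operatorname{Cov}(y,g(x)),\qquad\text{so that}\quad\nu(h)=2\mathcal P_+\mathcal P_-\big(1-2R^{\rm bal}_{\mathcal D}(h)\big).\tag{3}$$

(1) Condition on $\mathcal G$ and on $(\xi_j,z_j,\tau_j)_{j\ne i}$. Split $\nu(h^{x,z})$ into its even and odd parts in $z$. This gives
$$\mathbb E\,\nu(h)=\mathbb E_{\tau_i}\int\tfrac12\big(\nu(h^{x,+})+\nu(h^{x,-})\big)\,P(dx)+\gamma_iI.$$
The first term does not depend on worker $i$'s error rates, and $I\ge0$ by Lemma 3.3.

(2) Here $|\mathcal G|\le2(N+1)^d$, and $\mathcal G$ has VC dimension at most $2d+1$. Any fixed $f\in\mathcal F$ agrees on the $N$ unlabeled points with some $g\in\mathcal G\cap\mathcal F$. The error bound for consistent hypotheses (Blumer *et al.* [1989]) gives $\mathbb E\,P(f\ne g)\le Cd\log N/N$. Since $|a(f)-a(g)|\le2P(f\ne g)$, Lemma 3.4 yields
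$$\mathbb E\,a(h)\ge\sup_{\mathcal F}a-\varepsilon_N.\tag{4}$$
Now substitute $a=\bar\gamma\nu$.

(3) Lemma 3.3 holds for any finite $\mathcal G$. In Lemma 3.4 we may take $d'=n+1$, since $|\mathcal G|\le2^{n+1}$. The true labeling of the $n$ points is among those tried. So the expected least risk in $\mathcal G$ is at most the rule's expected risk on $n$ noiseless examples. ∎

### Proof of Corollary 2.2

(1) Truthful reporting maximizes $\gamma_i=\gamma(\sigma_+-\sigma_-)$. Apply Theorem 2.1(1) with $\mathcal D=\mathcal D_i$. Inequality (4) used only independence and the common marginal. By (3), its functional is now
$$a(g)=2\gamma\mathcal P_+\mathcal P_-\Big(1-\frac2N\sum_iR^{\rm bal}_{\mathcal D_i}(g)\Big),$$
which gives the risk bound.

(2) Put $A(\gamma_{-i})=\mathbb E\,\nu(h_{-i})$. The expectation of payment (1) is $C_p(1+\gamma_iA(\gamma_{-i}))$. By Theorem 2.1, $A$ is nondecreasing in each coordinate. Since $\mathcal G=-\mathcal G$, negating all the $z_j$ negates the output, so $A(0)=0$.

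Against truthful opponents we therefore have $A\ge0$, and truthful reporting is optimal at either effort level. The gain from effort is
$$C_p(\gamma(1)-\gamma(0))A(\gamma_{-i})-c.$$
Let $\Phi(E)$ be the set of workers whose gain is nonnegative when exactly the other workers in $E$ exert effort. This map is monotone in $E$ and in $C_p$. By Tarski's theorem it has a greatest fixed point, which is an equilibrium and contains every $E$ with $E\subseteq\Phi(E)$. It therefore contains the effort set of every pure truthful equilibrium, and it grows with $C_p$. Apply Theorem 2.1(1) to one worker at a time. ∎

### Proof of Proposition 2.3

For $\pm1$-valued classifiers and $p_+=p_-=p<1/2$, the surrogate loss is
$$\frac{(1-p)\,\ell(f(x)\hat y)-p\,\ell(-f(x)\hat y)}{1-2p}.$$
This is an increasing affine function of $1(f(x)\ne\hat y)$, so the method minimizes the number of training errors.

Let $x$ be uniform on $[0,1]$, with $y=+1$ exactly on $[0,1/2]$. Put $\delta=d/(32N)$, and take disjoint intervals $U,V,W\subseteq[0,1/2]$ of lengths $2\delta,13\delta,\delta$. The class is $\mathcal F_1\cup\mathcal F_2$, where:

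- members of $\mathcal F_1$ negate the true labeling on $U$, and then change at most $d$ points of $U$;
- members of $\mathcal F_2$ negate it on $W$, and then change at most $d$ points of $V$.

Each family has VC dimension $d$, so their union has dimension at most $2d+1$. Their risks are $2\delta$ and $\delta$, respectively.

Except with probability $e^{-\Omega(d)}$, at most $d$ sample points fall in $U\cup V\cup W$ and at least one falls in $W$. With exact labels, $\mathcal F_1$ then fits the sample perfectly and $\mathcal F_2$ does not. The excess risk is $\delta$ on this event.

Now let $p=1/4$. All the classifiers agree outside the three intervals. Inside them, on the same event, the best member of $\mathcal F_1$ errs exactly on the flipped points of $V\cup W$. The number of these is binomial with mean $3.5\,\delta N$. The best member of $\mathcal F_2$ errs exactly on the flipped points of $U$ and the unflipped points of $W$. The number of these is binomial with mean $1.25\,\delta N$. Since $\delta N=d/32$, Chernoff bounds show that $\mathcal F_2$ wins except with probability $e^{-\Omega(d)}$. ∎

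### Proof of Proposition 2.4

(1) By symmetry assume $\pi:=\mathcal P_+<1/2$. Take $\mathcal X=\{-1,+1\}$ with $P(+1)=\pi$, and let $\mathcal F$ contain all four classifiers. Put $\mu=2\pi-1$ and $u(x)=x-\mu$. Define $\mathcal D_t$ by $\mathbb E[y\mid x]=u_t(x):=\mu+tu(x)$. This is a distribution with prior $\pi$ for $t\in[0,1]$ and for small negative $t$.

Fix $i$ and the other examples. Let $k(x,x')$ be half the difference in the expected prediction at $x'$ between the reports $+1$ and $-1$ at $x$. Write
$$[g,g']=\iint g(x)\,k(x,x')\,g'(x')\,P(dx)P(dx').$$
Exact reports must be at least as good as either constant report, so $[u_t,u_t]\ge|[1,u_t]|$. At $t=0$ this forces $[1,1]=0$, because $0<|\mu|<1$. Dividing by $|t|$ and letting $t\to0$ from both sides gives
$$\pm\mu\big([1,u]+[u,1]\big)\ge|[1,u]|.$$
Hence $[u,1]=0$. This says that drawing example $i$ from $\mathcal D_1$ instead of $\mathcal D_0$ leaves the expected fraction $q$ of positive predictions unchanged.

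Changing the examples one at a time shows that $q$ is the same under $\mathcal D_0^N$ and $\mathcal D_1^N$. The expected excess risk is $(1-2\pi)q$ under $\mathcal D_0$, and at least $|q-\pi|$ under $\mathcal D_1$. One of these is at least $(1-2\pi)\pi/2$.

(2) Let $P$ be uniform on $[0,1]$, and let $\mathcal F$ consist of the two constants. Let $m(t)$ be the learner's expected mean prediction when the reports are i.i.d. with mean $t$, independently of the features.

Split $[0,1]$ into $M$ equal cells. Independently label each cell $+1$ with probability $1/4$, and $-1$ otherwise. Compare reports that are fair coins everywhere with reports that are exact on the positive cells and fair coins elsewhere. As $M\to\infty$, the training points and the test point lie in distinct cells with probability tending to one. Averaged over the labelings, $\mathbb E[yh(x)]$ therefore tends to $-m(0)/2$ in the first case and to $-m(1/4)/2$ in the second.

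Monotonicity, applied to one worker at a time, gives $m(1/4)\le m(0)$. Exchanging the two labels gives $m(0)\le m(-1/4)$. So the learner's expected risk is at least $1/2$ on one of the two distributions with $\mathbb E[y\mid x]\equiv\pm1/4$. On both of them the best constant has risk $3/8$. ∎
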